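# Shapley values of $R^2$ to $O(d)$ bits in subexponential time, for nondegenerate and approximately sparse correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley decomposition attributes the $R^2$ of a regression on $d$ covariates by averaging over all $2^d$ submodels. Both enumeration and sampling take exponential time if $d$ binary digits are wanted. We give a deterministic algorithm that computes all Shapley values to $O(d)$ binary digits in time $2^{o(d)}$, under two assumptions on the correlation matrix of the covariates. Its determinant must be at least $2^{-O(d)}$. It, or its inverse, must be approximable, up to terms of small rank and small norm, by matrices of bounded norm with $d^{o(1)}$ nonzero entries per row and column. Nothing is assumed about the response, and the problem remains NP-hard on this class. A dense sample correlation matrix inherits both assumptions from the population, with probability tending to one, when $d/n\to0$ and all linear combinations of the covariates have uniformly bounded kurtosis. The confidence intervals of Fryer, Strümke and Nguyen can then be evaluated in the same time. The result is asymptotic, and the case of an arbitrary dense population matrix remains open.

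## 1 Introduction

Consider the linear regression of a response $Y$ on covariates $X_1,\dots,X_d$, and write $[d]=\{1,\dots,d\}$. Let $\mathbf C$ be the correlation matrix of the covariates, assumed nonsingular, and let $\boldsymbol\rho$ be the vector of their correlations with $Y$. These may be population or sample quantities. The coefficient of determination of the submodel $S\subseteq[d]$ is
$$R_S^2=\boldsymbol\rho_S^\top\mathbf C_{SS}^{-1}\boldsymbol\rho_S,\qquad R^2_\emptyset=0 .$$
The Shapley value of covariate $j$ is
$$V_j=\sum_{S\subseteq[d]\setminus\{j\}}\omega(S)\left[R^2_{S\cup\{j\}}-R^2_S\right],\qquad \omega(S)=\frac{|S|!\,(d-|S|-1)!}{d!}.\tag{1}$$
This attribution goes back to Lindeman et al. (1980), and its axiomatic basis is described by Huettner and Sunder (2012).

Fryer, Strümke and Nguyen (2020) derived asymptotic confidence intervals (CIs) for the $V_j$, largely in order to avoid evaluating (1) once for every bootstrap resample. In their Remark 5, they ask whether another formulation could be faster, and state that none can improve on the order $2^d$. We study this question, measuring accuracy by the number $L$ of correct binary digits.

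Sampling methods (Castro et al., 2009; Williamson and Feng, 2020; Bell et al., 2024) have guarantees that require of order $4^L$ draws. They are subexponential when $L=o(d)$, but not when $L$ is proportional to $d$. Broto et al. (2019, 2022) reduce the exponent to the size of the largest block when the covariance matrix is block diagonal. Uribarri and Matakos (2026) give exact rules for games of low interaction order, which $R_S^2$ generally is not. We know of no earlier subexponential algorithm for $L=d$, even for well-conditioned matrices with boundedly many nonzero entries per row.

We obtain the running time $2^{o(d)}$ for $L=O(d)$ under two conditions, stated precisely in Section 2.1. The first is $|\mathbf C|\ge2^{-O(d)}$, where $|\cdot|$ is the determinant. This permits exponentially small eigenvalues, as well as eigenvalues of order $d$. The second is that $\mathbf C$ or $\mathbf C^{-1}$ is sparse, up to terms of small rank and small norm. The sparsity pattern may be any graph of degree $d^{o(1)}$, including an expander, and the algorithm is not told what it is.

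Such a result contradicts the exponential time hypothesis of Impagliazzo and Paturi (2001), as Proposition 1 shows. That hypothesis was recently refuted. The preprint arXiv:2612.34699 counts the solutions of a Boolean formula in conjunctive normal form, with $N$ variables and $O(N)$ literal occurrences, in time $2^{O(N/\sqrt{\log N})}$. That result prompted the present work, but we do not use it. We have not compared the two proofs in detail, so Lemmas 3–5 may overlap with its methods. We claim no priority for the consequence concerning the hypothesis.

Our approach has three steps.

1. We partition the submodels into a small number of well-conditioned families, using a barrier potential in the style of Batson et al. (2012).
2. We label the covariates by points of a Boolean cube. After a correction of small rank, a sparse matrix links only nearby labels. This uses the polynomial interpolation by which Alman and Williams (2017) showed that Hadamard matrices are not rigid.
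3. Each term of a series for $R_S^2$ then rarely crosses some coordinate partition of the cube. We sum the terms block by block, treating the low-rank part much as Barvinok (1996) treats permanents of low rank.

Section 2 contains the algorithm and its analysis. Section 3 shows that the problem solved is a hard one and compares the available methods. Section 4 applies the result to samples and CIs, and Section 5 discusses what remains open.

## 2 Main results

### 2.1 The correlation matrix

Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathbf X_S$ be the diagonal matrix with ones on $S$ and zeros elsewhere. For a $d\times d$ matrix $\mathbf M$, define
$$\nu(\mathbf M)=\min\{\varepsilon:\ \mathbf M=\mathbf H+\mathbf E,\ \operatorname{rank}\mathbf H\le\varepsilon d,\ \|\mathbf E\|\le\varepsilon\}.$$
This function is subadditive. If $\mathbf N$ is the sum of a matrix of rank at most $\varepsilon d$ and one of norm at most $\tau$, then
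$$\max\{\nu(\mathbf{MN}),\nu(\mathbf{NM})\}\le\varepsilon+(1+\tau)\,\nu(\mathbf M).\tag{2}$$

We consider sequences of matrices indexed by $d$, and usually suppress the index. Call a sequence $\mathbf A$ *sparse* if its norms are bounded and each row and column has at most $d^{o(1)}$ nonzero entries. Call $\mathbf M$ *compressible* if, for every $\varepsilon>0$, some sparse $\mathbf A$ satisfies $\nu(\mathbf M-\mathbf A)\le\varepsilon$ for all large $d$. This is the mode of approximation used for Toeplitz sequences by Garoni and Serra-Capizzano (2017). Our assumptions are the following.

**(A1)** $|\mathbf C|\ge2^{-O(d)}$.

**(A2)** $\mathbf C$ or $\mathbf C^{-1}$ is compressible.

*Remark 1.* Condition (A1) holds if the smallest eigenvalue is bounded away from zero. Condition (A2) holds if $\mathbf C$ or $\mathbf C^{-1}$ has bounded absolute row sums after a matrix of rank $o(d)$ is removed, as can be seen by thresholding. This covers banded matrices, factor models with such residual correlations, and Gaussian graphical models of bounded degree and bounded precision entries, with $o(d)$ latent variables allowed. Both conditions hold for the matrices $c\mathbf J+(1-c)\mathbf I$, with fixed $c\in[0,1)$, simulated by Fryer et al. (2020).

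For disjoint $S,U\subseteq[d]$, the partial covariance matrix is
$$\mathbf C(U|S)=\mathbf C_{UU}-\mathbf C_{US}\mathbf C_{SS}^{-1}\mathbf C_{SU}.$$
When convenient, we pad it with zeros to order $d$.

**Lemma 1.**

(i) *Sums and products of compressible sequences are compressible.*

(ii) *Under (A1) and (A2), $\mathbf C(U|S)$ is compressible for all sequences of disjoint sets $S,U$.*

(iii) *Let $\mathbf M$ be symmetric, compressible and bounded in norm, and fix $\gamma>0$. The squares of those entries of $\mathbf M$ that have modulus below $d^{-\gamma}$ sum to $o(d)$.*

*Proof.* (i) Sparse sequences are closed under sums and products, so only the product of compressible sequences needs an argument. For each $\varepsilon$, a compressible sequence is eventually the sum of a matrix of rank at most $\varepsilon d$ and one of bounded norm. Write
$$\mathbf{MM}'-\mathbf{AA}'=(\mathbf M-\mathbf A)\mathbf M'+\mathbf A(\mathbf M'-\mathbf A').$$
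By (2), we can make both terms small in $\nu$ by choosing first $\mathbf A$ and then $\mathbf A'$.

(ii) Let $\mathbf N$ be positive definite and compressible. Suppose that, for each $\varepsilon$, all but $\varepsilon d$ of its eigenvalues eventually exceed a positive constant. Then all but $2\varepsilon d$ lie in a fixed compact subinterval of $(0,\infty)$. If a polynomial $p$ is within $\varepsilon$ of $1/x$ on that interval, then $\nu(\mathbf N^{-1}-p(\mathbf N))\le2\varepsilon$. By (i), $\mathbf N^{-1}$ is compressible.

Since $\operatorname{tr}\mathbf C=d$, at most $\varepsilon d$ eigenvalues of $\mathbf C^{-1}$ are below $\varepsilon$. Hence $\mathbf C$ is compressible in either case of (A2).

The eigenvalues of $\mathbf C$ satisfy $\sum_i\log^+\lambda_i\le d$, so (A1) gives $\sum_i\log^+(1/\lambda_i)=O(d)$. Thus only $O(d/\log(1/\tau))$ of them lie below $\tau<1$. By interlacing, the same holds for $\mathbf N=\mathbf X_S\mathbf C\mathbf X_S+\mathbf I-\mathbf X_S$. So $\mathbf N^{-1}$ is compressible, and we apply (i) to
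$$\mathbf C(U|S)=\mathbf X_U(\mathbf C-\mathbf C\mathbf X_S\mathbf N^{-1}\mathbf X_S\mathbf C)\mathbf X_U .$$

(iii) Let $\|\mathbf M\|\le\tau$ and $\varepsilon\le1$. Take a sparse $\mathbf A$ with $\nu(\mathbf M-\mathbf A)\le\varepsilon$, which we may choose symmetric. At most $\varepsilon d$ eigenvalues of $\mathbf A$ lie outside $[-\tau-1,\tau+1]$. Choose a polynomial $p$ that is within $\varepsilon$ of the projection onto this interval, uniformly over the spectra of the matrices $\mathbf A$.

Then $p(\mathbf A)$ is sparse, $\nu(\mathbf M-p(\mathbf A))\le2\varepsilon$, and $\|\mathbf M-p(\mathbf A)\|\le2\tau+2$. It follows that $\|\mathbf M-p(\mathbf A)\|_F^2=O(\varepsilon d)$, with a constant depending only on $\tau$. This bounds the contribution of entries outside the support of $p(\mathbf A)$. The small entries inside that support contribute at most $d^{1+o(1)-2\gamma}$. Finally, let $\varepsilon\to0$. ∎

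A *subcube* $(S,U)$, for disjoint $S$ and $U$, is the family of submodels $\{S\cup T:T\subseteq U\}$. The next result holds for every nonsingular correlation matrix.

**Lemma 2.** *Let $1\le q\le d/2$ and $N_q=\sum_{i\le q}\binom di$. The submodels can be partitioned into at most $N_q^3$ subcubes $(S,U)$, in each of which the unpadded matrix $\mathbf C(U|S)$ has all its eigenvalues in*
$$\left[\frac{q}{2d}\,|\mathbf C|^{1/q},\ \frac{2d}{q}\right].$$
*For rational $\mathbf C$, the partition is computable in time $N_q^3$ times a polynomial in the input length.*

*Proof.* Start from $(\emptyset,[d])$, and repeatedly branch on whether an index $i\in U$ is included or excluded. Put $\mathbf M=\mathbf C(U|S)$ and $\boldsymbol\Omega=\mathbf M^{-1}$. Inclusion replaces $\mathbf M$ by its Schur complement at $i$ and deletes row and column $i$ of $\boldsymbol\Omega$. Exclusion does the same with the roles of the two matrices exchanged. Neither operation increases the norm, or any remaining diagonal entry, of either matrix.

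There are three phases, each of which stops early if $U$ becomes empty.

In the first phase, branch on the largest diagonal entry of $\boldsymbol\Omega$ until $q$ indices have been excluded. Let $W$ be the set of these indices. By the identities of Schur and Jacobi and by Hadamard's inequality, the product of their pivots is
$$|(\mathbf C^{-1})_{WW}|=|\mathbf C_{W^cW^c}|/|\mathbf C|\le1/|\mathbf C|.$$
Each remaining diagonal entry is at most the smallest pivot. Hence $\operatorname{tr}\boldsymbol\Omega\le d|\mathbf C|^{-1/q}$.

The other two phases use the following procedure. Let $\mathbf Z$ be positive definite, with initial trace $\tau$. After $i$ Schur complement steps on $\mathbf Z$, put $s=i/(2\tau)$. We maintain the invariant that $\mathbf Z^{-1}-s\mathbf I$ is positive definite and that
$$\mathbf N=(\mathbf Z^{-1}-s\mathbf I)^{-1}\quad\text{satisfies}\quad\operatorname{tr}\mathbf N\le\tau .$$
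Branch on an index $a$ with $(\mathbf N^2)_{aa}/N_{aa}\ge\operatorname{tr}\mathbf N^2/\operatorname{tr}\mathbf N$.

If row and column $a$ of $\mathbf Z$ are deleted, the invariant survives by interlacing, because $\lambda/(1-s\lambda)$ increases with $\lambda$.

If $\mathbf Z$ is replaced by its Schur complement, then so is $\mathbf N$. The new matrix $\mathbf N'$ satisfies
$$\operatorname{tr}\mathbf N'\le\operatorname{tr}\mathbf N-\operatorname{tr}\mathbf N^2/\tau,\qquad\operatorname{tr}\mathbf N'^2\le\operatorname{tr}\mathbf N^2 .$$
Raising $s$ by $1/(2\tau)$ turns each eigenvalue $\mu\le\tau$ of $\mathbf N'$ into $\mu/(1-\mu/(2\tau))\le\mu+\mu^2/\tau$. The invariant is therefore preserved.

After $q$ Schur complement steps, the invariant gives $\|\mathbf Z\|\le2\tau/q$. Apply this procedure first to $\boldsymbol\Omega$ and then to $\mathbf M$, whose trace is at most $d$. This gives both eigenvalue bounds.

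Within a phase, a branch has at most $d$ steps, and at most $q$ of them are of the counted kind. Each phase therefore multiplies the number of subcubes by at most $N_q$. ∎

The following lemma is the step that handles arbitrary sparsity patterns. For a fixed integer $t\ge1$, let $m$ be the largest multiple of $t$ with $2^m\le d^{1/4}$. We take $d$ large enough that $m\ge t$.

**Lemma 3.** *Let $\mathbf A$ be a rational $d\times d$ matrix with at most $\Delta$ nonzero entries in each row and column, and let $\alpha\in(0,1]$ be rational. In polynomial time, one can find labels $h:[d]\to\{0,1\}^m$ and a rational decomposition $\mathbf A=\mathbf B+\mathbf H_1$ such that:*

(i) *each label is used at most $3d/2^m$ times;*

(ii) *$B_{ab}=0$ whenever $h(a)$ and $h(b)$ differ in more than $\alpha m$ coordinates;*

(iii) *$\operatorname{rank}\mathbf H_1\le10\Delta d\,e^{-\alpha^2m/2}$.*

*Proof.* Put $K=2^m$, and draw the labels uniformly and four-wise independently. Let $N_u$ count the indices with label $u$. Let $N_{uv}$ count the nonzero off-diagonal entries $(a,b)$ with $h(a)=u$ and $h(b)=v$. Then $\mathbb EN_u=d/K$ and $\mathbb EN_{uv}\le\Delta d/K^2$. An entry shares an index with at most $4\Delta$ entries, so
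$$\sum_u\operatorname{var}N_u\le d,\qquad\sum_{u,v}\operatorname{var}N_{uv}\le4\Delta^2d .$$
By Markov's inequality, there is a labelling for which both sums of squared deviations are at most three times these bounds. Since $K^2\le\sqrt d$, it satisfies
$$N_u\le3d/K,\qquad N_{uv}\le5\Delta d/K^2\qquad\text{for all }u,v .$$
We find one by searching the $O(d^4)$ polynomials of degree at most three over a field of size $2^{\lceil\log_2d\rceil}$, keeping $m$ bits of each value.

Put the diagonal of $\mathbf A$ into $\mathbf B$. For each $\delta\in\{0,1\}^m$, arrange the remaining entries with $h(a)\oplus h(b)=\delta$ into bundles. A bundle contains at most one entry $(a_u,b_u)$ with $h(a_u)=u$, for each $u$. In total, at most $5\Delta d/K$ bundles are needed.

The matrix formed by the entries of a bundle is $\boldsymbol\Phi\mathbf T_\delta\boldsymbol\Psi^\top$. Here $\mathbf T_\delta$ is the $K\times K$ permutation matrix of $u\mapsto u\oplus\delta$. Column $u$ of $\boldsymbol\Phi$ is $A_{a_ub_u}\mathbf e_{a_u}$, column $u\oplus\delta$ of $\boldsymbol\Psi$ is $\mathbf e_{b_u}$, and unused columns are zero. In both matrices, column $v$ is supported on indices with label $v$.

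Identify $\delta$ with a subset of $[m]$, and let $\mathbf J_\delta=\sum_{i\in\delta}\mathbf T_{\{i\}}$. The characters of the cube, indexed by $\xi\subseteq[m]$, diagonalize both $\mathbf T_\delta$ and $\mathbf J_\delta$. With $x=|\delta\cap\xi|$, the respective eigenvalues are $(-1)^x$ and $|\delta|-2x$.

Choose a rational polynomial $p$, of degree at most $\alpha m$, such that
$$p(|\delta|-2x)=(-1)^x\qquad\text{for all integers }x\text{ with }\bigl|x-|\delta|/2\bigr|\le\alpha m/2 .$$
By Hoeffding's inequality, at most $2Ke^{-\alpha^2m/2}$ characters have $x$ outside this range. That number bounds the rank of $\mathbf T_\delta-p(\mathbf J_\delta)$. Also, $p(\mathbf J_\delta)$ links only labels at Hamming distance at most $\alpha m$.

Add $\boldsymbol\Phi\,p(\mathbf J_\delta)\boldsymbol\Psi^\top$ to $\mathbf B$ and the remainder of the bundle to $\mathbf H_1$. Summing over the bundles proves (ii) and (iii). ∎

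*Remark 2.* The entries of $\mathbf B$ and $\mathbf H_1$ may be large. This causes no difficulty, because the decomposition is used only in exact polynomial identities.

### 2.2 The coefficient of determination

On a subcube, $R^2$ is a constant plus a quadratic form in a resolvent. We now show how to sum such forms. For a vector $\mathbf w$, write $w_T=\prod_{i\in T}w_i$.

**Lemma 4.** *Let $\mathcal K$ be a commutative $\mathbb Q$-algebra, with an element $z$ and an ideal $\mathfrak i$ satisfying $z^{k+1}=0$ and $\mathfrak i^{J+1}=0$, where $k\ge1$. Let $\mathbf D$ be a block diagonal matrix over $\mathcal K$, with blocks of order at most $b$. Let $\mathbf F$ have entries in $\mathfrak i$, and let $\mathbf H$ be rational, of rank at most $r$. For rational vectors $\mathbf a$ and $\mathbf w$, put*
$$f_T=\mathbf a^\top\mathbf X_T\{\mathbf I-z(\mathbf D+\mathbf F+\mathbf H)\mathbf X_T\}^{-1}\mathbf a .$$
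*Then $\sum_{T\subseteq[d]}w_Tf_T$ can be computed with $2^b(dk\Gamma)^{O(1)}$ operations in $\mathcal K$, where*
$$\Gamma=2^r\binom{d+J}{J}\binom{k+r}{r}.\tag{3}$$

*Proof.* Write $\mathbf H=\mathbf P_0\mathbf Q_0^\top$, with $r$ columns in each factor. Define
$$\mathbf P=[\mathbf I,\mathbf P_0],\qquad\mathbf Q=z[\mathbf F^\top,\mathbf Q_0],\qquad\mathbf P'=[\mathbf P,\mathbf a],\qquad\mathbf Q'=[\mathbf Q,-\mathbf a].$$
Then $\mathbf P\mathbf Q^\top=z(\mathbf F+\mathbf H)$. With $\mathbf N_T=\mathbf X_T(\mathbf I-z\mathbf D\mathbf X_T)^{-1}$, we have
$$f_T=\mathbf a^\top\mathbf N_T(\mathbf I-\mathbf P\mathbf Q^\top\mathbf N_T)^{-1}\mathbf a .$$
The matrix determinant lemma and Sylvester's identity give
$$1+f_T=\frac{|\mathbf I-\mathbf Y'|}{|\mathbf I-\mathbf Y|},\qquad\mathbf Y=\mathbf Q^\top\mathbf N_T\mathbf P,\quad\mathbf Y'=\mathbf Q'^\top\mathbf N_T\mathbf P'.\tag{4}$$
Since $\mathbf N_T$ is block diagonal, $\mathbf Y$ and $\mathbf Y'$ are sums over the blocks $\beta$ of matrices that depend only on $T\cap\beta$. Their first $d$ rows have entries in $\mathfrak i$, and their next $r$ rows are multiples of $z$.

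Introduce commuting variables $u_i,v_i$ and anticommuting variables $\theta_i,\phi_i$. Square brackets will denote coefficient extraction. MacMahon's master theorem and the expansion in principal minors give
$$\frac1{|\mathbf I-\mathbf Y|}=\sum_{\mu\in\mathbb N_0^{d+r}}\mu!\,[\mathbf u^\mu\mathbf v^\mu]\exp(\mathbf u^\top\mathbf Y\mathbf v),$$
$$|\mathbf I-\mathbf Y'|=\sum_{W\subseteq[d+r+1]}(-1)^{|W|}\Bigl[\prod_{i\in W}\theta_i\phi_i\Bigr]\exp(\boldsymbol\theta^\top\mathbf Y'\boldsymbol\phi).$$
The term indexed by $\mu$ contains $\mu_i$ factors from row $i$. It therefore vanishes unless $\sum_{i\le d}\mu_i\le J$ and $\sum_{i>d}\mu_i\le k$. Similarly, the term indexed by $W$ vanishes unless $|W\cap[d]|\le J$.

We may thus set to zero every monomial of degree above $J$ in the first $d$ variables of any one of $\mathbf u,\mathbf v,\boldsymbol\theta,\boldsymbol\phi$. We may do the same for degree above $k$ in the last $r$ variables of $\mathbf u$ or of $\mathbf v$. The resulting quotient algebra has at most $4\Gamma^4$ basis monomials over $\mathcal K$, and its even part is commutative.

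By (4), there is a $\mathcal K$-linear functional $\mathcal L$ on this algebra, independent of $T$, such that
$$1+f_T=\mathcal L\bigl(\exp(\mathbf u^\top\mathbf Y\mathbf v+\boldsymbol\theta^\top\mathbf Y'\boldsymbol\phi)\bigr).$$
The exponent is a sum over blocks, so the exponential is a product $\prod_\beta e_\beta(T\cap\beta)$. Hence
$$\sum_Tw_T(1+f_T)=\mathcal L\Bigl(\prod_\beta\ \sum_{T'\subseteq\beta}w_{T'}\,e_\beta(T')\Bigr).$$
Each inner sum has at most $2^b$ terms, and each exponential series terminates by order $2J+k+r+1$. Evaluate the right side and subtract $\prod_i(1+w_i)$. ∎

**Lemma 5.** *Let $\mathbf A,\Delta,\alpha,t,m$ be as in Lemma 3. Let $\mathbf H_0,\mathbf E,\mathbf a,\mathbf w$ be rational, and let $k,\ell$ be positive integers with $\alpha tk\le\ell\le k$. Define $f_{il}(T)$ by*
$$\mathbf a^\top\mathbf X_T\{\mathbf I-z(\mathbf A+\mathbf H_0+\zeta\mathbf E)\mathbf X_T\}^{-1}\mathbf a=\sum_{i,l\ge0}f_{il}(T)\,z^i\zeta^l .\tag{5}$$
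*Then $\sum_Tw_T\sum_{i\le k,\,l\le\ell}f_{il}(T)$ can be computed exactly in time*
$$2^{3d/2^t}\,\Gamma^{O(1)}(k+1)^{O(\log d)}$$
*times a polynomial in the input length. Here $\Gamma$ is given by (3), with $J=2\ell$ and $r=\operatorname{rank}\mathbf H_0+\lfloor10\Delta d\,e^{-\alpha^2m/2}\rfloor$.*

*Proof.* Apply Lemma 3, and put $\mathbf H=\mathbf H_0+\mathbf H_1$. Divide the $m$ label coordinates into $g=m/t$ groups of size $t$. Group $s$ partitions $[d]$ into $2^t$ blocks, according to the values of its coordinates. Each block has at most $3d/2^t$ elements.

Introduce variables $y_1,\dots,y_g$. Obtain $\mathbf B(\mathbf y)$ by multiplying $B_{ab}$ by $y_s$ for every partition $s$ that separates $a$ from $b$. Each entry of $\mathbf B(\mathbf y)$ has total degree at most $\alpha m$.

Replace $\mathbf A+\mathbf H_0$ by $\mathbf B(\mathbf y)+\mathbf H$ in (5), multiply by $w_T$, and sum over $T$. A monomial $z^i\zeta^l\mathbf y^e$ of the resulting series, with $i\le k$, has $\sum_se_s\le\alpha mk$. Therefore
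$$\min_se_s\le\alpha mk/g=\alpha tk\le\ell .\tag{6}$$

For each $s$, work in the polynomial algebra $\mathcal K_s$ in $z,\zeta,\mathbf y$, reduced modulo $z^{k+1}$, $\zeta^{\ell+1}$, $y_s^{\ell+1}$ and all $y_{s'}^{k+1}$. Its dimension is at most $(k+1)^{g+2}$. Let $\mathbf D$ be the part of $\mathbf B(\mathbf y)$ within the blocks of partition $s$. Then $\mathbf F=\mathbf B(\mathbf y)-\mathbf D+\zeta\mathbf E$ has entries in the ideal $\mathfrak i=(y_s,\zeta)$, and $\mathfrak i^{2\ell+1}=0$.Lemma 4 therefore computes all coefficients with $i\le k$, $l\le\ell$ and $e_s\le\ell$. By (6), every required coefficient is computed for at least one $s$. Add these coefficients, taking each once. This amounts to setting all variables equal to one, and gives the required sum.

Every intermediate number is a sum of at most exponentially many products, each having polynomially many factors that are rational entries of the matrices and vectors above, factorials, or reciprocals of factorials. The bit lengths are therefore polynomial in $k$ and the input length. ∎

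*Remark 3.* No single partition need be crossed rarely by all terms of the series. Inequality (6) says only that each term has some such partition, and the variables $y_s$ let us use different partitions for different terms.

### 2.3 The Shapley values

**Theorem 1.** *There is a deterministic algorithm with the following properties. Its input is a rational nonsingular correlation matrix $\mathbf C$, a rational vector $\boldsymbol\rho\in[-1,1]^d$, and a positive integer $L$. On every input, it returns $V_1,\dots,V_d$, each with error at most $2^{-L}$. On any sequence of inputs of length polynomial in $d$ that satisfies (A1), (A2) and $L=O(d)$, its running time is $2^{o(d)}$.*

*Proof.* Fix a rational $\eta\in(0,1/4)$. We describe an algorithm that is always correct and, under the assumptions, takes time
$$2^{O(\eta\log(1/\eta))d+o(d)},\tag{7}$$
where the constant in $O(\cdot)$ is absolute. Put $q=\ell=\lceil\eta d\rceil$, and choose $t$ with $3/2^t\le\eta$. If $d$ is too small for Lemmas 2 and 3, use enumeration. Constants below, other than that in (7), may depend on $\eta$ and on the input sequence.

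*Step 1: reduce to well-conditioned subcubes.* Apply Lemma 2. This gives $2^{O(\eta\log(1/\eta))d}$ subcubes and rational eigenvalue bounds $\lambda$ and $\Lambda=2d/q$. By (A1), we may take $\sigma=\lambda/\Lambda$ bounded away from zero. For a subcube $(S,U)$, put
$$\mathbf a=\boldsymbol\rho_U-\mathbf C_{US}\mathbf C_{SS}^{-1}\boldsymbol\rho_S,\qquad\mathbf G=\mathbf X_U-\mathbf C(U|S)/\Lambda,$$
padded with zeros. Then $\|\mathbf G\|\le1-\sigma$. Block inversion gives, for $T\subseteq U$,
$$R^2_{S\cup T}=R_S^2+\Lambda^{-1}\mathbf a^\top\mathbf X_T(\mathbf I-\mathbf G\mathbf X_T)^{-1}\mathbf a .\tag{8}$$
The inequality of arithmetic and geometric means shows that
$$\lambda_{\min}(\mathbf C)\ge|\mathbf C|/e\ge2^{-O(d)}.\tag{9}$$
In particular, $\|\mathbf a\|\le2^{O(d)}$.

*Step 2: choose the truncation.* Choose an integer $k\ge d$ and a positive rational $\varepsilon\le\sigma/8$ such that
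$$\frac{30\|\mathbf a\|^2}{\Lambda\sigma^2}\left\{(1+\sigma/4)^{-k}+(4\varepsilon/\sigma)^\ell\right\}\le2^{-L-1}.\tag{10}$$
Specifically, take the smallest $k$ and the largest power of two $\varepsilon$ for which each of the two terms contributes at most $2^{-L-2}$. Then $k=O(d)$ and, since $\ell\ge\eta d$, the number $\varepsilon$ is bounded away from zero. So are $\alpha=\ell/(tk)$ and $\gamma=\alpha^2/32$.

*Step 3: decompose $\mathbf G$.* Fix a rational threshold between $d^{-\gamma}/2$ and $d^{-\gamma}$. Let $\mathbf A$ keep the entries of $\mathbf G$ whose modulus is at least this threshold. Since $\|\mathbf G\|\le1$, each row and column keeps at most $\Delta=4d^{2\gamma}$ entries.

Lemma 1 gives $\|\mathbf G-\mathbf A\|_F^2=o(d)$. This holds uniformly over the subcubes, because the lemma applies to the sequence that selects a worst subcube for each $d$. A sufficiently accurate spectral decomposition of $\mathbf G-\mathbf A$, with rounded factors, yields rational matrices such that
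$$\mathbf G=\mathbf A+\mathbf H_0+\mathbf E,\qquad\|\mathbf E\|\le\varepsilon,\qquad\operatorname{rank}\mathbf H_0=O\bigl(\|\mathbf G-\mathbf A\|_F^2/\varepsilon^2\bigr)=o(d).$$

*Step 4: bound the error.* For complex $|z|\le1+\sigma/4$ and $|\zeta|\le\sigma/(4\varepsilon)$,
$$\|z(\mathbf G-\mathbf E+\zeta\mathbf E)\|\le(1+\sigma/4)(1-5\sigma/8)\le1-3\sigma/8 .$$
The function in (5) is therefore analytic on this polydisc, with modulus at most $3\|\mathbf a\|^2/\sigma$. Cauchy's estimate gives
$$|f_{il}(T)|\le\frac{3\|\mathbf a\|^2}{\sigma}\,(1+\sigma/4)^{-i}\,(4\varepsilon/\sigma)^l .$$
Sum the geometric tails and use (8) and (10). It follows that
$$\widetilde R^2_{S\cup T}=R_S^2+\Lambda^{-1}\sum_{i\le k,\,l\le\ell}f_{il}(T)$$
is within $2^{-L-1}$ of $R^2_{S\cup T}$. The absolute values of the coefficients in (1) sum to two. Replacing $R^2$ by $\widetilde R^2$ thus changes each $V_j$ by at most $2^{-L}$.

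*Step 5: sum.* The coefficient of a submodel in (1) depends only on its size and on whether it contains $j$. Apply Lemma 5 with $w_i=x$ on $U$ and $w_i=0$ elsewhere, for $x=0,\dots,d$. Repeat with $w_j=0$. Interpolation in $x$ gives the sum of $\widetilde R^2$ over the submodels of each size in the subcube, with and without $j$. Combine these sums using the weights in (1).

For the running time, note that $m\ge\frac14\log_2d-t$. Hence
$$\Delta d\,e^{-\alpha^2m/2}=O\bigl(d^{\,1+\alpha^2/16-\alpha^2/8}\bigr)=o(d).$$
Thus $r=o(d)$ in Lemma 5. Since $k=O(d)$, both $2^r\binom{k+r}r$ and $(k+1)^{O(\log d)}$ are $2^{o(d)}$. The number of subcubes, $\binom{d+2\ell}{2\ell}$ and $2^{3d/2^t}$ are each $2^{O(\eta\log(1/\eta))d}$. This proves (7).

Finally, interleave the algorithms for $\eta=2^{-i-2}$, $i\ge1$. Give the $i$th a fraction $2^{-i}$ of the time, and return the first answer. The resulting algorithm satisfies (7) for all these values of $\eta$, so it takes time $2^{o(d)}$. ∎

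*Remark 4.* Step 5 also gives the mean of $R_S^2$ over the submodels of each size, with or without a given covariate. Under the same assumptions, the theorem therefore extends to Banzhaf values and to the potential of Hart and Mas-Colell (1989), which Fryer et al. (2020) mention as a possible source of savings.

*Remark 5.* Under (A1), inequality (9) shows that the first and second derivatives of every $R_S^2$ with respect to the correlations are at most $2^{O(d)}$ in modulus, throughout a neighbourhood of radius $2^{-O(d)}$. Irrational correlations can therefore be rounded to $O(d)$ binary places, with a sufficiently large constant. This preserves (A1), (A2) and the required accuracy.

## 3 Computational benchmarks

### 3.1 Difficulty of the problem

We first check that the assumptions do not make the problem easy.

**Proposition 1.** *Fix $\Delta\ge3$. Deciding whether a graph with $N$ vertices and maximum degree $\Delta$ has a Hamiltonian cycle reduces, in polynomial time, to polynomially many evaluations of $V_1$ with $d=O(N)$ and $L=O(d)$. In each evaluation, $\mathbf C$ has at most $\Delta+1$ nonzero entries per row and has its eigenvalues in $[1/2,3/2]$.*

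*Proof.* Subdivide a chosen edge until the vertex set is $\{0\}\cup[d]$, for a prime $d\ge N$. Hamiltonian cycles now correspond to the original Hamiltonian cycles through that edge. Let $\mathbf A$ be the adjacency matrix. Take $\mathbf I-\theta\mathbf A$ as the correlation matrix of $(Y,X_1,\dots,X_d)$, for $0\le\theta\le\theta_0\le1/(2\Delta)$.

Then $R_S^2$ is the sum of $\theta^{\text{length}}$ over the nontrivial closed walks from $0$ whose interior vertices lie in $S$. A walk that visits vertex $1$ and has $s$ distinct interior vertices contributes $\theta^{\text{length}}/s$ to $V_1$. Other walks contribute nothing.

Let $c$ be the coefficient of $\theta^{d+1}$ in $V_1$. For walks of this length, $s=d$ holds exactly for the oriented Hamiltonian cycles. Since $d$ is prime, their number is congruent to $dc$ modulo $d$.

Interpolate $V_1$ at $2d+3$ equally spaced points of $[0,\theta_0]$. Lagrange's formula recovers $c$ with error at most
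$$(4e)^{2d+2}\,\theta_0^{-d-1}\left\{2(\Delta\theta_0)^{2d+3}+2^{-L}\right\}.$$
For a small constant $\theta_0$ and $L=O(d)$, this is below $4^{-d}/2$. That determines $c$, which is a multiple of $1/\operatorname{lcm}(1,\dots,d)\ge4^{-d}$.

The number of cycles is at most $\Delta^N$. For a suitable constant $c'$, the product of the primes in $[N,c'N]$ exceeds this bound, so the Chinese remainder theorem gives the count. Repeat for each edge. ∎

The Hamiltonian cycle problem is NP-complete for bounded degree (Garey et al., 1976). By sparsification (Impagliazzo et al., 2001) and the standard reductions of linear size, a $2^{o(N)}$ algorithm for it contradicts the exponential time hypothesis. This is the implication mentioned in Section 1.

### 3.2 Summary of results and recommendations for use

For $L=d$, the guarantees compare as follows, up to polynomial factors.

| Method | Time | Condition on $\mathbf C$ |
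|---|---|---|
| Permutation sampling | $4^d$ | none |
| Enumeration of (1) | $2^d$ | none |
| Broto et al. (2019) | $2^b$ | block diagonal, with blocks of order at most $b$ |
| Theorem 1 | $2^{o(d)}$ | (A1) and (A2) |

The saving in Theorem 1 is guaranteed only for extremely large $d$, and we have not implemented the algorithm. Enumeration remains appropriate for small $d$, and sampling remains appropriate when a few digits suffice.

## 4 Application: sample Shapley values and their confidence intervals

A sample correlation matrix typically has no zero entries and no exact low-rank structure, whatever the population looks like. Condition (A2) nevertheless survives sampling.

Let $\hat V_j$ denote the sample Shapley values. Fryer et al. (2020) use the intervals
$$\hat V_j\pm z_{*}\sqrt{\hat\kappa\,\hat s_{jj}/n},$$
where $z_*$ is a normal quantile and $\hat\kappa$ is the normalized Mardia kurtosis estimate. The quantity $\hat\kappa\hat s_{jk}$ is the plug-in delta-method covariance. By the chain rule,
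$$\hat s_{jk}=\nabla V_j^\top\,\boldsymbol\Xi\,\nabla V_k .\tag{11}$$
The gradients are taken with respect to the $\binom{d+1}2$ correlations. The entries of $\boldsymbol\Xi$ are the explicit quartic polynomials in their Lemma 1, with $\kappa=1$. Everything is evaluated at the sample correlations.

**Theorem 2.** *For each $d$, take $n=n(d)$ IID observations of $(Y,\boldsymbol X)$, where $d/n\to0$ and the observed responses are not all equal. Suppose that the population correlation matrices of $\boldsymbol X$ satisfy (A1) and (A2). Suppose also that, for a constant $\kappa_4$ and all vectors $\mathbf v$,*
$$\mathbb E\{\mathbf v^\top(\boldsymbol X-\mathbb E\boldsymbol X)\}^4\le\kappa_4\{\operatorname{var}(\mathbf v^\top\boldsymbol X)\}^2 .\tag{12}$$
*Let $L=O(d)$. With probability tending to one, all $\hat V_j$ and $\hat s_{jk}$ can be computed from the sample correlations, with error at most $2^{-L}$, in time $2^{o(d)}$.*

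*Proof.* We may assume that $\boldsymbol X$ has mean zero and covariance $\mathbf C$. Put
$$\mathbf x_i=\mathbf C^{-1/2}\boldsymbol X_i,\qquad\mathbf W_0=n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top,\qquad\mathbf W=\mathbf W_0-\bar{\mathbf x}\bar{\mathbf x}^\top .$$
By (12),
$$\mathbb E\|\mathbf W_0-\mathbf I\|_F^2\le\kappa_4d^2/n=o(d),\qquad\mathbb E\|\bar{\mathbf x}\|^2=d/n .$$
Hence $\nu(\mathbf W-\mathbf I)\to0$ in probability.

Theorem 1.1 of Oliveira (2016) states that, under (12), with probability at least $1-\delta$,
$$\lambda_{\min}(\mathbf W_0)\ge1-c\sqrt{\kappa_4\{d+\log(2/\delta)\}/n},$$
where $c$ is an absolute constant. Thus $\lambda_{\min}(\mathbf W)\ge1/2$ with probability tending to one.

The sample covariance matrix is $\mathbf C^{1/2}\mathbf W\mathbf C^{1/2}$. The squared deviations of its diagonal entries from one have total expectation $O(d/n)$. The sample correlation matrix is therefore
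$$\hat{\mathbf C}=\mathbf D\mathbf C^{1/2}\mathbf W\mathbf C^{1/2}\mathbf D,$$
where $\mathbf D$ is diagonal and $\|\mathbf D-\mathbf I\|\to0$ in probability.

At most $\varepsilon d$ eigenvalues of $\mathbf C^{1/2}$ exceed $\varepsilon^{-1/2}$. So (2) gives $\nu(\hat{\mathbf C}-\mathbf C)\to0$ in probability. Moreover, $|\hat{\mathbf C}|=|\mathbf D|^2|\mathbf C||\mathbf W|$. There are consequently numbers $\varepsilon_d\to0$ and a constant $c_0$ such that, with probability tending to one,
$$\nu(\hat{\mathbf C}-\mathbf C)\le\varepsilon_d,\qquad|\hat{\mathbf C}|\ge2^{-c_0d}.$$

Since $\mathbf C$ is compressible by Lemma 1(ii), every sequence of samples from these events satisfies (A1) and (A2). Theorem 1 and Remark 5 therefore give all $\hat V_j$ in time $2^{o(d)}$. The bound is uniform on these events, as is seen by selecting a worst sample for each $d$.

For the gradients, move each correlation in turn by $2^{-c_1d}$, in a direction that keeps it in $[-1,1]$. Evaluate the Shapley values to $2c_1d$ digits and form difference quotients. For a large constant $c_1$, the perturbed matrices still satisfy (A1) and (A2). By Remark 5, the quotients have error $2^{-c_1d+O(d)}$, and the same then holds for (11). Only $O(d^2)$ evaluations are needed. ∎

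*Remark 6.* An elliptical distribution with normalized multivariate kurtosis $\kappa$ satisfies (12) with $\kappa_4=3\kappa$. Theorem 2 concerns the computation of the intervals. It makes no assertion about their coverage when $d$ grows.

## 5 Discussion

We have shown that the order $2^d$ is not intrinsic to the Shapley decomposition of $R^2$ at an accuracy of $O(d)$ digits, provided that (A1) and (A2) hold. The algorithm finds the structure it needs from the matrix alone, and it is correct even when that structure is absent. The same running time applies to sample Shapley values and their CIs when $d/n\to0$ and (12) holds.

We have not settled the question of Fryer et al. (2020) in full. We give no improvement on enumeration for an arbitrary dense population matrix, where the rank bound of Lemma 3 becomes trivial. We also give none for accuracies such as $L=d^2$, where the series has too many terms for (6) to be useful. Whether either case admits running time $(2-\delta)^d$, for some $\delta>0$, remains open.
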